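# A Harmonic Mean Property of the Multipliers of Pseudoconvex Programs, and its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a locally Lipschitz pseudoconvex function be minimized over a closed convex set that contains none of its global minimizers. Castellani and Giuli proved that the Clarke subgradients satisfying the minimum principle generate the same cone at every solution. We show that, in any Banach space, these subgradients have a harmonic mean property, whose one-point case is the constancy of the cone. Our main result is the converse in separable Hilbert spaces: this property, together with standard properties of the subdifferential, describes exactly the multivalued maps that can occur. We extend both results, and the Castellani–Giuli characterization of the solution set, to continuous pseudoconvex functions. The extension uses singular subgradients, and an example shows that they cannot be left out.

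*Keywords:* Pseudoconvex program, solution set, Clarke subdifferential, prescribed subdifferential

*2020 Mathematics Subject Classification:* 90C26, 49J52, 26B25

## 1. Introduction: multipliers on the solution set

Let $\mathbb X$ be a real Banach space and $C\subseteq\mathbb X$ a closed convex set. For a convex set $D$ and $x\in D$, write $N(x,D)=\{u\in\mathbb X^*:\langle u,y-x\rangle\le0\ \forall y\in D\}$. We study the solution set $S$, assumed nonempty, of
$$\min\{f(x):x\in C\}.\tag{1}$$
If $f$ is locally Lipschitz, with Clarke subdifferential $\partial f$, we call *multipliers* at $x$ the elements of
$$M_f(x)=\partial f(x)\cap-N(x,C).$$

For convex $f$, the map $M_f$ is constant on $S$. This is due to Mangasarian [12] in the smooth case and to Burke and Ferris [5] in general. Constancy fails for pseudoconvex $f$, but Castellani and Giuli recovered it for an enlarged subdifferential, using the pseudomonotone$_*$ maps of [10]. Their enlargement amounts to $\widehat{\partial f}(x)=\bigcup_{r>0}r\,\partial f(x)$ if $0\notin\partial f(x)$, and to $\widehat{\partial f}(x)=N(x,\operatorname{argmin}_{\mathbb X}f)$ otherwise.

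**Theorem 1.1 ([6, Theorem 3.5]).** *If $f$ is locally Lipschitz and pseudoconvex and $\bar x\in S$, then*
$$S=\{x\in C:\widehat{\partial f}(x)\cap-N(x,C)=\widehat{\partial f}(\bar x)\cap-N(\bar x,C)\}.\tag{2}$$

Related characterizations, based on the subdifferentials of quasiconvex analysis, are due to Penot [14] and to Suzuki and Kuroiwa [16, 17]. Ivanov [11] proved that the gradient of a $C^1$ quasiconvex function either vanishes on $S$ or has a constant direction there. To our knowledge, it has not been determined which maps $M_f$ occur. Theorem 1.1 does not settle this, since the enlargement discards the lengths of the multipliers. We answer the question when (1) is *nondegenerate*, that is, when $\min_Cf>\inf_{\mathbb X}f$.

**Definition 1.2.** A map $M:S\rightrightarrows\mathbb X^*\setminus\{0\}$ on a convex set $S$ has the *harmonic mean property* if, for every $u\in M(S)$ and every convex combination $x_0=\sum_{i=1}^m\lambda_ix_i$ of points of $S$, there are $s_0,\dots,s_m>0$ with
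$$u/s_i\in M(x_i)\quad(i=0,\dots,m),\qquad s_0=\sum_{i=1}^m\lambda_is_i.$$

Thus $\|u/s_0\|$ is a weighted harmonic mean of the numbers $\|u/s_i\|$. The case $m=1$ says exactly that all values of $M$ generate the same cone.

**Theorem 1.3.** *Let $\mathbb X$ be a separable Hilbert space, $S\subseteq C$ a nonempty closed convex set, and $M:S\rightrightarrows\mathbb X$. There is a locally Lipschitz pseudoconvex $f:\mathbb X\to\mathbb R$ such that (1) is nondegenerate, has solution set $S$, and satisfies $M_f=M$ on $S$, if and only if*

i) *$M$ is locally bounded, its graph is sequentially closed for the norm $\times$ weak topology, and each $M(x)$ is a nonempty convex subset of $-N(x,C)\setminus\{0\}$;*

ii) *$M$ has the harmonic mean property.*

In this setting, therefore, the multipliers obey no further general restriction. We do not prove a converse for degenerate problems or for other Banach spaces.

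Section 2 contains the tools. In Section 3 we prove the harmonic mean property and (2) in Banach spaces, without Lipschitz continuity. The proof averages perturbed solutions, as in [11, Lemma 2.3]. In Section 4 we prove the converse for continuous functions and deduce Theorem 1.3.

Functions with prescribed subdifferentials were constructed in [4] in the Lipschitz class and in [2] in the convex class. De Pascale and Pegon [9] construct quasiconvex functions with prescribed normal directions. Here we prescribe the whole subdifferential on $S$, lengths included.

## 2. The concept of scale interval

Let $f:\mathbb X\to(-\infty,+\infty]$ and $x\in\operatorname{dom}f$. Put $L_f(x)=\{y:f(y)\le f(x)\}$, and let $T_f(x)$ be the Clarke tangent cone to $\operatorname{epi}f$ at $(x,f(x))$. Thus $(v,r)\in T_f(x)$ if, whenever $(x_k,t_k)\to(x,f(x))$ in $\operatorname{epi}f$ and $h_k\downarrow0$, there are $(v_k,r_k)\to(v,r)$ with $(x_k,t_k)+h_k(v_k,r_k)\in\operatorname{epi}f$. This is a closed convex cone containing $(0,1)$.

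We call $(v,r)$ *contingent* at $x$ if $f(x+h_kv_k)\le f(x)+h_kr_k$ for some $h_k\downarrow0$ and $(v_k,r_k)\to(v,r)$. By the definitions, the sum of a contingent vector and an element of $T_f(x)$ is contingent.

**Definition 2.1.** Let
$$\Gamma_f(x)=\{(u,s)\in\mathbb X^*\times[0,\infty):\langle u,v\rangle\le sr\ \ \forall(v,r)\in T_f(x)\}.$$
The *scale interval* of $u$ at $x$ is $I_f(x,u)=\{s:(u,s)\in\Gamma_f(x)\}$.

The Clarke–Rockafellar subdifferential and the singular subdifferential are
$$\partial f(x)=\{u:(u,1)\in\Gamma_f(x)\},\qquad\partial^\infty f(x)=\{u:(u,0)\in\Gamma_f(x)\}.$$
Hence a number $s>0$ lies in $I_f(x,u)$ exactly when $u/s\in\partial f(x)$. If $f$ is Lipschitz near $x$, then $T_f(x)$ is the epigraph of the Clarke derivative $f^\circ(x,\cdot)$ [7, Theorem 2.4.9]. In that case $\partial f(x)$ is the Clarke subdifferential and $\partial^\infty f(x)=\{0\}$.

A point $x$ is *critical* if $0\in\partial f(x)$. Local minimizers are critical.

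**Definition 2.2.** A proper function is *pseudoconvex* if it is quasiconvex and all its critical points are global minimizers.

The definition in [6] requires that $u\in\partial f(x)$ and $\langle u,y-x\rangle\ge0$ imply $f(y)\ge f(x)$. The two definitions agree for continuous real-valued functions [1, Theorem 4.1]. For lower semicontinuous functions with convex domain, that of [6] implies ours [8, Proposition 2.2].

The next lemma adds information on lengths to a known description of normals to sublevel sets; compare [3] and [7, Theorem 2.4.7].

**Lemma 2.3.** *Let $f$ be pseudoconvex, and let $x\in\operatorname{dom}f$ not be a global minimizer.*

i) *The set $\{f<f(x)\}$ is dense in $L_f(x)$.*

ii) *$I_f(x,u)\neq\emptyset$ if and only if $u\in N(x,L_f(x))$. In that case $I_f(x,u)=[p,q]$ with $0\le p\le q<\infty$, where*
$$p=\sup\{\langle u,v\rangle:(v,1)\in T_f(x)\},\qquad q=\inf\{-\langle u,v\rangle:(v,-1)\in T_f(x)\}.\tag{3}$$

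iii) *For such $u$, we have $\langle u,v\rangle\le q$ if $(v,1)$ is contingent at $x$, and $\langle u,v\rangle\le-p$ if $(v,-1)$ is contingent at $x$.*

**Proof.** A point of $L_f(x)$ outside the closure of $\{f<f(x)\}$ would be a local minimizer with value $f(x)$, hence a global one. This proves i).

If $f(y)<f(x)$, then $(y-x,0)\in T_f(x)$: take $(v_k,r_k)=(y-x_k,0)$ for large $k$ and use quasiconvexity. By i), the same holds for all $y\in L_f(x)$. So $I_f(x,u)\ne\emptyset$ implies $u\in N(x,L_f(x))$.

Now let $u\in N(x,L_f(x))$. If $(v,r)$ is contingent and $r<0$, then $x+h_kv_k\in L_f(x)$ for large $k$, so $\langle u,v\rangle\le0$. Since $x$ is not critical, $T_f(x)$ contains a vector $(w,-1)$. Adding small positive multiples of it gives the same conclusion for $r=0$. Consequently
$$\langle u,v+v'\rangle\le0\quad\text{whenever $(v,r)$ is contingent and $(v',-r)\in T_f(x)$.}$$
This gives iii) and $p\le q$. The vectors $(0,1)$ and $(w,-1)$ give $p\ge0$ and $q<\infty$.

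Finally, consider the inequalities defining $(u,s)\in\Gamma_f(x)$. Those with $r=0$ hold for every $s$, those with $r>0$ mean $s\ge p$, and those with $r<0$ mean $s\le q$. $\square$

**Lemma 2.4.** *Let $f:\mathbb X\to\mathbb R$ be continuous and quasiconvex, and let $x$ not be a global minimizer. If $x_k\to x$ and $(u_k,s_k)\in\Gamma_f(x_k)$ converges weak$^*$ to $(u,s)$, then $(u,s)\in\Gamma_f(x)$.*

**Proof.** Take $y$ with $f(y)<f(x)$. If $(x',t')\in\operatorname{epi}f$ is near $(x,f(x))$ and $(v,r)$ is near $(y-x,1)$, then $f(x'+v)<t'$. Hence $(x',t')+h(v,r)\in\operatorname{epi}f$ for $0<h<1$. This says that $(y-x,1)$ is hypertangent to $\operatorname{epi}f$. The Clarke normal cone map is weak$^*$ closed at every point where a hypertangent exists [7, Theorem 2.4.8 and its Corollary]. $\square$

## 3. The pseudoconvex minimization problem

At a noncritical point $x\in\operatorname{dom}f$ we now define
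$$\widehat{\partial f}(x)=\{u\ne0:I_f(x,u)\neq\emptyset\}=\Big(\bigcup_{r>0}r\,\partial f(x)\Big)\cup\big(\partial^\infty f(x)\setminus\{0\}\big).$$
At critical points we keep the definition of Section 1, and outside $\operatorname{dom}f$ the set is empty. Nothing changes for locally Lipschitz functions.

**Theorem 3.1.** *Let $f:\mathbb X\to(-\infty,+\infty]$ be pseudoconvex and $\bar x\in S$.*

i) *The set $\widehat{\partial f}(x)\cap-N(x,C)$ is the same for all $x\in S$.*

ii) *If $f$ is upper semicontinuous, then (2) holds.*

iii) *If (1) is nondegenerate and $u$ belongs to the set in i), then for every convex combination $x_0=\sum_{i=1}^m\lambda_ix_i$ of solutions,*
$$I_f(x_0,u)\cap\sum_{i=1}^m\lambda_iI_f(x_i,u)\neq\emptyset.\tag{4}$$

**Proof.** Put $\alpha=f(\bar x)$ and $L=L_f(\bar x)$, so that $S=L\cap C$. For every $x\in S$,
$$N(x,L)\cap-N(x,C)=K:=\{u:\textstyle\sup_Lu\le\inf_Cu\}.$$
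The set in i) equals $K$ in the degenerate case. Otherwise it equals $K\setminus\{0\}$, by Lemma 2.3. This proves i).

For ii), let $x$ belong to the right side of (2). In the degenerate case $0\in\widehat{\partial f}(x)$, so $x$ is critical and $x\in S$. Otherwise, separate the nonempty open convex set $\{f<\alpha\}$ from $C$. By Lemma 2.3 i), this gives $u\in K\setminus\{0\}$, and therefore $u\in N(x,L_f(x))\cap-N(x,C)$. If $f(x)>\alpha$, then $\bar x$ is interior to $L_f(x)$, so $\langle u,\bar x-x\rangle<0$. This contradicts $u\in-N(x,C)$.

For iii), write $I_f(x_i,u)=[p_i,q_i]$. Fix $r\in\{1,-1\}$ and vectors $(v_i,r)\in T_f(x_i)$, $i=1,\dots,m$. There are $(v_{ik},r_{ik})\to(v_i,r)$ with $f(x_i+v_{ik}/k)\le\alpha+r_{ik}/k$. By quasiconvexity,
$$f\Big(x_0+\frac1k\sum_i\lambda_iv_{ik}\Big)\le\alpha+\frac1k\max_ir_{ik}.$$
Thus $(\sum_i\lambda_iv_i,r)$ is contingent at $x_0$. Apply Lemma 2.3 iii) and optimize over each $v_i$ using (3). The two choices of $r$ give
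$$\sum_i\lambda_ip_i\le q_0,\qquad p_0\le\sum_i\lambda_iq_i.\tag{5}$$
Together these inequalities are equivalent to (4). $\square$

Upper semicontinuity cannot be omitted in ii). Take $f(x)=x_1^2+x_2$ for $x_2\le0$ and $f=+\infty$ otherwise, with $C=\{x_2\ge0\}\subset\mathbb R^2$. Then $S=\{0\}$, whereas the right side of (2) is $\mathbb R\times\{0\}$.

## 4. The inverse problem

We shall first build a function whose subdifferential on $S$ is contained in the prescribed one. We then enlarge its subdifferential by infinitely many small modifications, supplied by the following lemma.

**Lemma 4.1.** *Let $g:\mathbb X\to\mathbb R$ be continuous and pseudoconvex, and Lipschitz near a point $z$ with $g(z)>\inf g$. Let $0<a<b$ and $\emptyset\ne I_g(z,\nu)\subset(a,b)$. Suppose that, for some $\gamma>0$,*
$$g(y)\ge g(z)+\gamma\|y-z\|^2\quad\text{for all $y$ near $z$ with }\langle\nu,y-z\rangle=0.\tag{6}$$
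*Given a closed ball $B$ centred at $z$ and $\kappa>0$, put*
$$\ell(y)=g(z)+\kappa+\min\{\langle\nu,y-z\rangle/a,\ \langle\nu,y-z\rangle/b\},$$
*and let $\tilde g=\max\{g,\ell\}$ on $B$ and $\tilde g=g$ elsewhere. If first $B$ and then $\kappa$ are chosen small enough, then*

i) *$\ell<g$ on the boundary of $B$, and $g\le\tilde g\le g+\kappa$;*

ii) *$\tilde g$ is continuous and quasiconvex, and has no critical point in $B$;*

iii) *$I_{\tilde g}(z,\nu)=[a,b]$.*

**Proof.** By (3), after rescaling, there are vectors $v_\pm$ and $\eta>0$ with
$$\langle\nu,v_\pm\rangle=\pm1,\qquad g^\circ(z,v_+)<1/a-\eta,\qquad g^\circ(z,v_-)<-1/b-\eta.$$
For $y$ near $z$, put $\xi=\langle\nu,y-z\rangle$. Let $y'=y+\xi v_-$ if $\xi\ge0$, and $y'=y-\xi v_+$ otherwise. Then $\langle\nu,y'-z\rangle=0$ and $g(y')\le g(y)-\min\{\xi/a,\xi/b\}-\eta|\xi|$. By (6),
$$g(y)-\ell(y)+\kappa\ge\eta|\xi|+\gamma\|y'-z\|^2.$$
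Since $\|y-z\|\le\|y'-z\|+|\xi|\max\|v_\pm\|$, the right side has a positive infimum on each small sphere about $z$. Taking $\kappa$ below this infimum gives i) and the continuity of $\tilde g$.

For $t\in\mathbb R$, the set $\{\ell>t\}$ is an open half-space. Hence $D=\{g\le t<\ell\}$ is convex. It misses the boundary of $B$, so it is contained in $B$ or disjoint from it. Accordingly $\{\tilde g\le t\}$ equals $\{g\le t\}\cap\{\ell\le t\}$ or $\{g\le t\}$, and it is convex in either case.

For small $B$, both $g^\circ(\cdot,v_-)$ and $\ell^\circ(\cdot,v_-)$ are negative on $B$. So is $\tilde g^\circ(\cdot,v_-)$, which completes ii). Finally, $\tilde g=\ell$ near $z$, which gives iii). $\square$

We can now prove the main result in its general form.

**Theorem 4.2.** *Let $\mathbb X$ be a separable Hilbert space, $S\subseteq C$ a nonempty closed convex set, and $\Gamma:S\rightrightarrows\mathbb X\times[0,\infty)$. Put $I(x,u)=\{s:(u,s)\in\Gamma(x)\}$. There is a continuous pseudoconvex $f:\mathbb X\to\mathbb R$ such that (1) is nondegenerate, has solution set $S$, and*
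$$\Gamma(x)=\{(u,s)\in\Gamma_f(x):u\in-N(x,C)\}\qquad(x\in S),$$
*if and only if the following conditions hold.*

i) *Each $\Gamma(x)$ is a convex cone not containing $(0,1)$, and the graph of $\Gamma$ is sequentially closed for the norm $\times$ weak topology.*

ii) *The cone $K=\{u:I(x,u)\ne\emptyset\}$ is independent of $x\in S$, contains a nonzero vector, and lies in $-N(x,C)$ for every $x\in S$. Moreover, some $e\in\mathbb X$ satisfies $\langle u,e\rangle\ge\|u\|$ for all $u\in K$.*

iii) *Relation (4), with $I$ in place of $I_f$, holds for all $u\in K$ and all convex combinations in $S$.*

*In that case $f$ can be chosen with $\Gamma_f=\Gamma$ on $S$. If in addition $0\notin I(x,u)$ for all $x\in S$ and $u\neq0$, it can also be chosen locally Lipschitz.*

**Proof.** Necessity follows from Lemma 2.4 and from Theorem 3.1 and its proof. To find $e$, take $\bar x\in S$ and a ball of centre $y$ and radius $\rho$ inside $L_f(\bar x)$, and put $e=(\bar x-y)/\rho$.

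For sufficiency, translate so that $0\in S$. By ii), every $u\in K$ vanishes on $S$ and is nonnegative on $C$. Put
$$U=\{u\in K:\langle u,e\rangle=1\},\qquad\Sigma=\{(x,u,s):x\in S,\ u\in U,\ s\in I(x,u)\}.$$
The set $U$ lies in the unit ball and generates $K$. We shall use the following compactness property.

(C) *If $(x_k,u_k,s_k)\in\Sigma$ and $x_k\to x$, then a subsequence of $(u_k,s_k)$ converges weakly to some $(u,s)$ with $(x,u,s)\in\Sigma$.*

Indeed, $s_k\to\infty$ along a subsequence would give $(u_k/s_k,1)\to(0,1)\in\Gamma(x)$. So $(u_k,s_k)$ is bounded, and i) applies.

In particular, for $u\in U$ the set $I(x,u)$ is a compact interval $[p(x,u),q(x,u)]$, and $q$ is locally bounded in $x$, uniformly in $u$.

**Two envelopes.** For $x\in S$ and $u\in U$, let
$$P(x,u)=\sup\sum_i\lambda_ip(x_i,u),\qquad Q(x,u)=\inf\sum_i\lambda_iq(x_i,u),$$
taken over all convex combinations $x=\sum_i\lambda_ix_i$ in $S$. Then $P(\cdot,u)$ is concave and $Q(\cdot,u)$ is convex. By iii), in the form (5), both lie between $p$ and $q$.

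Choose $\rho,A_0>0$ such that $q(y,u)\le A_0$ whenever $\|y\|\le\rho$. For any $y\in S$, concavity with $\mu=\rho/(\rho+\|y\|)$ gives
$$0\le P(y,u)\le P(\mu y,u)/\mu\le A_0(1+\|y\|/\rho).\tag{7}$$

**Extension of the envelopes.** We use a variant of Moreau's regularization [13]. Let $\pi$ be the projection onto $S$ and $d$ the distance to $S$. For $x\in\mathbb X$ and $y\in S$, put $c(x,y)=\|x-y\|^2-d(x)^2$. Then
$$c(x,y)\ge\|y-\pi x\|^2,\qquad c(x,\pi x)=0,\qquad\nabla_xc(x,y)=2(\pi x-y).$$
Let $R(\tau)=\frac12|\tau|^{-1/2}$ and define
$$\omega_u(x,\tau)=\begin{cases}\sup_{y\in S}\,[P(y,u)-R(\tau)c(x,y)],&0<\tau\le1,\\ \inf_{y\in S}\,[Q(y,u)+R(\tau)c(x,y)],&-1\le\tau<0,\\0,&\text{otherwise.}\end{cases}$$
This function is nonnegative. It is piecewise monotone in $\tau$, hence measurable. For each $x_0\in\mathbb X$, the following statements hold uniformly in $u\in U$.

(W1) *There are a ball about $x_0$ and a constant $A$ such that, for $0<|\tau|\le1$, the function $\omega_u(\cdot,\tau)$ is bounded by $A$ and is $AR(\tau)$-Lipschitz on that ball.*

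(W2) *Given $\delta>0$, for $x$ near $x_0$ and small $\tau\ne0$ we have*
$$\inf_yp(y,u)\le\omega_u(x,\tau)\le\sup_yq(y,u),$$
*where $y$ ranges over the points of $S$ within distance $\delta$ of $\pi x_0$.*

To see this, compare with the choice $y=\pi x$. In the supremum only points with $R(\tau)\|y-\pi x\|^2\le P(y,u)$ matter. In the infimum only points with $R(\tau)\|y-\pi x\|^2\le Q(\pi x,u)$ matter. Now use $R(\tau)\ge\frac12$, (7), and the local boundedness of $q$. For $x$ near $x_0$, the points that matter lie in a fixed bounded set, $\omega_u$ is bounded, and $R(\tau)\|y-\pi x\|^2$ is bounded by a fixed constant. The formula for $\nabla_xc$ gives (W1). Since $R(\tau)\to\infty$ as $\tau\to0$, and $p\le P,Q\le q$, we also obtain (W2).

**An auxiliary function $g$.** Let $\theta(x,t)=t^2$ for $t\ge0$, and $\theta(x,t)=-t^2(1+\|x\|^2)$ for $t\le0$. Set
$$G_u(x,t)=\langle u,x\rangle+d(x)^2-\int_0^t\omega_u(x,\tau)\,d\tau-\theta(x,t),\qquad G=\sup_{u\in U}G_u.$$
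By (W1), $G$ is finite and locally Lipschitz.

For $0<|\tau|\le1$, the function $R(\tau)d^2-\operatorname{sgn}(\tau)\,\omega_u(\cdot,\tau)$ equals
$$\inf_{y\in S}[R(\tau)\|\cdot-y\|^2-P(y,u)]\quad\text{or}\quad\inf_{y\in S}[R(\tau)\|\cdot-y\|^2+Q(y,u)].$$
Both are partial infima of jointly convex functions, so both are convex. Since $\int_0^1R=\int_{-1}^0R=1$, it follows that $G(\cdot,t)$ is convex for every $t$. For $t<0$, even $G(\cdot,t)-t^2\|\cdot\|^2$ is convex.

The function $G+\theta$ is nonincreasing in $t$. Hence $G(x,\cdot)$ decreases strictly from $+\infty$ to $-\infty$. Let $g(x)$ be its unique zero. Then $\operatorname{epi}g=\{G\le0\}$, and $g$ is continuous and quasiconvex. If $g(x)\ne0$, then near $(x,g(x))$ the function $G$ decreases in $t$ at a rate bounded away from zero, so $g$ is Lipschitz near $x$.

From $G(x,0)=\sup_{u\in U}\langle u,x\rangle+d(x)^2$ we obtain
$$g=0\text{ on }S,\qquad g>0\text{ on }C\setminus S,\qquad g(-\varepsilon e)<0\text{ for small }\varepsilon>0.\tag{8}$$

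**Pseudoconvexity of $g$.** Let $g(y)<g(x)$, and let $\Lambda$ be a Lipschitz constant of $G$ near $(x,g(x))$. There is $\eta>0$ with $G(y,t')\le-\eta$ for $t'$ near $g(x)$. For $(x',t')\in\operatorname{epi}g$ near $(x,g(x))$ and small $h>0$, convexity gives $G(x'+h(y-x'),t')\le-\eta h$. Hence
$$G(x'+h(y-x'),\,t'-\eta h/\Lambda)\le0.$$
Thus $(y-x,-\eta/\Lambda)\in T_g(x)$, and $x$ is not critical.

**The inclusion $\Gamma_g\subseteq\Gamma$ on $S$.** Fix $x\in S$. Call $(v,r)$ *strict* if $\langle u,v\rangle<sr$ for all $u\in U$ and $s\in I(x,u)$. It suffices to show that strict pairs belong to $T_g(x)$. Indeed, a point outside the closed convex cone $\Gamma(x)$ violates some inequality $\langle u,v\rangle\le sr$ valid on $\Gamma(x)$. For small $\varepsilon>0$, it also violates the inequality given by the strict pair $(v-\varepsilon e,r)$.

Let $(v,r)$ be strict. By (C), there is $\delta>0$ such that
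$$\langle u,v\rangle\le sr-\delta\quad\text{whenever }(y,u,s)\in\Sigma,\ \|y-x\|\le\delta.\tag{9}$$
For $(x',t')$ near $(x,0)$ and small $h>0$, write
$$G_u(x'+hv,t'+hr)-G_u(x',t')=\int_0^h[\langle u,v\rangle-r\,\omega_u(x',t'+\sigma r)]\,d\sigma+E.$$
By (9) and (W2), the integral is at most $-\delta h$. The remainder $E$ is the increment of $d^2-\theta$ minus
$$\int_0^{t'+hr}[\omega_u(x'+hv,\tau)-\omega_u(x',\tau)]\,d\tau.$$
The function $d^2-\theta$ is $C^1$ with zero derivative at $(x,0)$. By (W1), the last integral has modulus at most $Ah\|v\|\,|t'+hr|^{1/2}$. So $|E|\le\delta h$ for all $u$, once the neighbourhood and $h$ are small. Therefore
$$(x',t')\in\operatorname{epi}g\ \Longrightarrow\ (x',t')+h(v,r)\in\operatorname{epi}g\tag{10}$$
for all $(x',t')$ near $(x,0)$ and all small $h>0$. In particular $(v,r)\in T_g(x)$.

**Points at which Lemma 4.1 applies.** Fix $x\in S$ and $u\in U$. For $\inf g<t<0$, let $z_t$ be the projection of $x+u$ onto $\{g\le t\}$, and put $\nu_t=x+u-z_t$. Since $\langle u,z_t\rangle\le G(z_t,0)\le0=\langle u,x\rangle$, we have
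$$\|\nu_t\|^2\ge\|u\|^2+\|x-z_t\|^2.$$
Lemma 2.3 i) gives $\limsup_{t\uparrow0}\|\nu_t\|\le\|u\|$. Thus $z_t\to x$ and $\nu_t\to u$.

For $t$ near $0$ we then have $\nu_t\ne0$, $g(z_t)=t$ and $\nu_t\in N(z_t,L_g(z_t))$. By Lemma 2.3, $I_g(z_t,\nu_t)$ is a nonempty interval $[p_t,q_t]$. Here $p_t>0$, because $g$ is Lipschitz near $z_t$. Lemma 2.4 and the inclusion $\Gamma_g(x)\subseteq\Gamma(x)$ show, as in (C), that $q_t$ stays bounded and that
$$p(x,u)\le\liminf_{t\uparrow0}p_t\le\limsup_{t\uparrow0}q_t\le q(x,u).\tag{11}$$

It remains to check (6). The hyperplane $\langle\nu_t,y-z_t\rangle=0$ contains no interior point of $\{g\le t\}$. On it, therefore, $G(\cdot,t)\ge0=G(z_t,t)$. Strong convexity improves this to $G(y,t)\ge t^2\|y-z_t\|^2$. Since $G(y,g(y))=0$ and $G$ is locally Lipschitz, (6) holds at $z_t$.

**Definition of $f$.** By separability, there is a sequence $(x_j,u_j,s_j)$ in $\Sigma$ every tail of which is norm dense in $\Sigma$. We construct closed balls $B_j\subset\{g<0\}$ inductively. Choose $\varepsilon_j\in(0,1/j)$ smaller than the distance from $x_j$ to each earlier ball.

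Apply the preceding step to $(x_j,u_j)$, with $t$ close to $0$. By (11), we can apply Lemma 4.1 to $g$ with data $z_j,\nu_j,a_j,b_j,B_j,\kappa_j$ such that
$$\|\nu_j-u_j\|\le\varepsilon_j,\quad|a_j-p(x_j,u_j)|\le\varepsilon_j,\quad|b_j-q(x_j,u_j)|\le\varepsilon_j,\quad a_j\ge\tfrac12p(x_j,u_j).\tag{12}$$
(If $p(x_j,u_j)=0$, take $0<a_j<\min\{\varepsilon_j,p_t\}$.) We also require that $B_j$ lie in $\{g<0\}$ and within distance $\varepsilon_j$ of $x_j$, and that $\kappa_j<\min\{\varepsilon_j,|g(z_j)|\}$.

Let $\ell_j$ and $g_j$ be the functions $\ell$ and $\tilde g$ so obtained, and set
$$f=\sup_jg_j.$$
This function is quasiconvex. It is continuous because $0\le g_j-g\le\kappa_j\to0$. Since $f=g$ on $C$ and $f(z_j)<0$, (8) shows that (1) is nondegenerate with solution set $S$.

The balls are disjoint, and they form a locally finite family off $S$. Hence $f=g_j$ near each point of $B_j$, and $f=g$ near each point outside $S\cup\bigcup_jB_j$. By Lemma 4.1 ii), a critical point of $f$ outside $S$ lies in no ball. It therefore minimizes $g$, and also $f\ge g$.

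**The inclusion $\Gamma_f\subseteq\Gamma$ on $S$.** Let $(v,r)$ be strict at $x\in S$. If $B_j$ meets a sufficiently small ball $V$ about $x$, then $j$ is large and $x_j$ is close to $x$. For these $j$, (9) and (12) give $\langle\nu_j,v\rangle\le\min\{a_jr,b_jr\}$. Hence
$$\ell_j(y+hv)\le\ell_j(y)+hr\qquad(y\in\mathbb X,\ h\ge0).\tag{13}$$

Let $(x',t')\in\operatorname{epi}f$ be near $(x,0)$ and let $h>0$ be small. By (10), $g(x'+\sigma v)\le t'+\sigma r$ for $0\le\sigma\le h$. Suppose that $x'+hv\in B_j$. Then $\ell_j(x'+\sigma v)\le t'+\sigma r$ for some $\sigma\in[0,h]$. Indeed, take $\sigma=0$ if $x'\in B_j$, and otherwise take $x'+\sigma v$ on the boundary of $B_j$, where $\ell_j<g$. By (13), the inequality also holds for $\sigma=h$.

Thus $f(x'+hv)\le t'+hr$ in all cases, and $(v,r)\in T_f(x)$. As before, $\Gamma_f(x)\subseteq\Gamma(x)$. In particular no point of $S$ is critical, so $f$ is pseudoconvex.

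**The inclusion $\Gamma\subseteq\Gamma_f$.** Let $(x,u,s)\in\Sigma$, and take a subsequence with $(x_j,u_j,s_j)\to(x,u,s)$. By (12), there are $s_j'\in[a_j,b_j]=I_f(z_j,\nu_j)$ with $|s'_j-s_j|\le\varepsilon_j$. Then $(z_j,\nu_j,s'_j)\to(x,u,s)$, and Lemma 2.4 gives $(u,s)\in\Gamma_f(x)$. Such pairs generate $\Gamma(x)$.

**Lipschitz continuity.** Suppose that $p>0$ on $S\times U$. By (C), $p$ is locally bounded away from zero, uniformly in $u$. By (W2), near any point $(x_0,0)$ the function $G$ then decreases in $t$ at a rate bounded away from zero. So $g$ is locally Lipschitz everywhere, and $f$ is locally Lipschitz off $S$.

For a small ball $V$ about $x\in S$, (12) bounds the Lipschitz constants $\|\nu_j\|/a_j$ of all $\ell_j$ with $B_j\cap V\neq\emptyset$. The $g_j$ therefore have a common Lipschitz constant on $V$, and $f$ is Lipschitz there. $\square$

**Proof of Theorem 1.3.** The necessity of i) follows from nondegeneracy, the minimum principle, and the basic properties of the Clarke subdifferential [7]. The necessity of ii) is Theorem 3.1 iii), since $\partial^\infty f=\{0\}$.

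Conversely, put $\Gamma(x)=\{(su,s):s\ge0,\ u\in M(x)\}$. Condition i) of Theorem 4.2 follows from i), with local boundedness giving the closedness of the graph. The harmonic mean property gives the constancy of $K$ and condition iii). Strictly separating $0$ from one bounded closed convex set $M(x)$, and rescaling, gives $e$. Finally, $0\notin I(x,u)$ for $u\neq0$. Theorem 4.2 now provides $f$. $\square$

**Example 4.3.** Theorem 1.1 fails for continuous functions if singular subgradients are omitted. In $\mathbb R^3$, take
$$C=\mathbb R\times\mathbb R_+^2,\qquad S=[0,1]\times\{(0,0)\},\qquad K=\{0\}\times\mathbb R^2_+,$$
and let $I(x,u)=\{u_2+x_1u_3\}$ for $u\in K$. Theorem 4.2 gives a continuous pseudoconvex $f$ with solution set $S$ and
$$\partial f(x)=\{u\in K:u_2+x_1u_3=1\}\qquad(x\in S).$$
The vector $(0,0,1)$ belongs to $\partial f(1,0,0)$, but no multiple of it belongs to the nonempty set $\partial f(0)$.

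**Example 4.4.** Let $D\subset\mathbb R^n$ be compact and convex, $S=D\times\{0\}$, and $C=\mathbb R^n\times\mathbb R_+$. Put
$$M(y,0)=\{(0,1/s):p(y)\le s\le q(y)\},$$
where $0<p\le q<\infty$, $p$ is lower semicontinuous and $q$ is upper semicontinuous. Condition i) of Theorem 1.3 holds, and the generated cone is constant. Thus $M$ is a multiplier map as in Theorem 1.3 exactly when (5) holds.

*Neither inequality in (5) suffices.* On $D=[-1,1]$, the choice $p=q=2-y^2$ satisfies only the first. The choice $p=q=1+y^2$ satisfies only the second.

*No fixed number of points suffices in all dimensions.* Let $D$ be the convex hull of the unit coordinate vectors, with $n\ge2$, and let $p(y)=1+\|y\|^2$. Let $q(y)$ be the maximum of $\sum_i\lambda_ip(y_i)$ over convex combinations $y=\sum_i\lambda_iy_i$ of at most $n-1$ points of $D$. By compactness, $q$ is upper semicontinuous. Since $p$ is convex, (5) holds for $m\le n-1$. It fails for $m=n$, because $p=2$ exactly at the vertices, so that $q<2$ at the barycentre.

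*The scale intervals need not have an affine selection.* On $D=[-1,1]^2$, let $p=1+|y_1+y_2|$ and $q=3-|y_1-y_2|$. Here $p\le q$, $p$ is convex and $q$ is concave, so (5) holds. An affine function between them would equal $3$ at $\pm(1,1)$ and $1$ at $\pm(1,-1)$, which is impossible.

The last phenomenon cannot occur in the smooth case. There Theorem 3.1 identifies the factor $k$ of [6, Theorem 3.6]. It has the form familiar from linear fractional functions; compare the description of pseudolinear gradients in [15].

**Corollary 4.5.** *Let $f$ be continuously differentiable and pseudoconvex on a Banach space, and let $\bar x\in S$ satisfy $\nabla f(\bar x)\ne0$. There is an affine function $\sigma:S\to(0,\infty)$ such that $\nabla f(x)=\nabla f(\bar x)/\sigma(x)$ for all $x\in S$.*

**Proof.** The problem is nondegenerate, and $u=\nabla f(\bar x)$ belongs to the set in Theorem 3.1 i). For $x\in S$, the interval $I_f(x,u)$ therefore consists of a single number $\sigma(x)>0$. Relation (4) says that $\sigma$ is affine. $\square$

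## References

[1] D. Aussel: Subdifferential properties of quasiconvex and pseudoconvex functions: unified approach, J. Optim. Theory Appl. 97 (1998) 29–45.

[2] D. Azagra, J. Ferrera, J. Gómez-Gil, C. Mudarra: Extensions of convex functions with prescribed subdifferentials, arXiv:1811.05538.

[3] J. Borde, J.-P. Crouzeix: Continuity properties of the normal cone to the level sets of a quasiconvex function, J. Optim. Theory Appl. 66 (1990) 415–429.

[4] J. M. Borwein, W. B. Moors, X. Wang: Lipschitz functions with prescribed derivatives and subderivatives, Nonlinear Anal. 29 (1997) 53–63.

[5] J. V. Burke, M. C. Ferris: Characterization of solution sets of convex programs, Oper. Res. Lett. 10 (1991) 57–60.

[6] M. Castellani, M. Giuli: A characterization of the solution set of pseudoconvex extremum problems, J. Convex Analysis 19 (2012) 113–123.

[7] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York (1983).

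[8] A. Daniilidis, N. Hadjisavvas: On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity, J. Math. Anal. Appl. 237 (1999) 30–42.

[9] L. De Pascale, P. Pegon: The quasi-convex Rockafellar theorem, arXiv:2610.20542.

[10] N. Hadjisavvas, S. Schaible: On a generalization of paramonotone maps and its application to solving the Stampacchia variational inequality, Optimization 55 (2006) 593–604.

[11] V. I. Ivanov: Characterizations of solution sets of Fréchet differentiable problems with quasiconvex objective function, arXiv:1805.03847.

[12] O. L. Mangasarian: A simple characterization of solution sets of convex programs, Oper. Res. Lett. 7 (1988) 21–26.

[13] J.-J. Moreau: Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[14] J.-P. Penot: Characterization of solution sets of quasiconvex programs, J. Optim. Theory Appl. 117 (2003) 627–636.

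[15] T. Rapcsák: On pseudolinear functions, European J. Oper. Res. 50 (1991) 353–360.

[16] S. Suzuki, D. Kuroiwa: Characterizations of the solution set for quasiconvex programming in terms of Greenberg–Pierskalla subdifferential, J. Global Optim. 62 (2015) 431–441.

[17] S. Suzuki, D. Kuroiwa: Characterizations of the solution set for non-essentially quasiconvex programming, Optim. Lett. 11 (2017) 1699–1712.
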